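# Active Learning for Optimal Generalization without Knowing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sample points depend on the model, while the model has to be selected from samples. This paper determines what the conflict costs in regression with bounded targets and Gaussian noise. For any finite nested family of star-shaped classes, linear or not, we construct one incremental learner that attains the active minimax error of every class at every sample size $m$, up to a constant factor and an additive term of order $(\log m)/m$. The constant does not depend on the classes or their number. The learner also reports an error bound that remains valid when all the classes are wrong. For families that are not nested, we characterize the cost of model selection up to a constant factor. Three lower bounds complete the result. The additive term has the best possible order. Sample points fixed in advance can lose a factor of order $\log m$. Without star-shapedness, the worst-case factor by which the sample size must grow is of order exactly $\log\log m$.

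**Keywords**

Active learning, model selection, generalization capability, adaptive minimax estimation, confidence ball, star-shaped class.

## 1 Introduction

Model selection plays different roles in passive and active learning. A passive learner can fit every candidate model to the same examples. For this reason, ignorance of the model typically costs only a constant factor and a small additive term (Barron, Birgé, & Massart, 1999; Yang, 2000). An active learner has no such guarantee, since examples gathered for one model may be useless for another.

Sugiyama and Ogawa (2000) gave incremental methods for choosing sample points when a model containing the target is available, and left their combination with model selection open. Sugiyama and Ogawa (2003) resolved this *active learning/model selection dilemma* for trigonometric polynomials, where one design is optimal for all the models. For other models, Sugiyama and Rubens (2008) proposed averaging the design criteria. Ali, Caruana, and Kapoor (2014) showed experimentally that a sequential learner can come close to one that is told the best model.

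Theoretical guarantees have been more restricted. Those of Sabato and Munos (2014) and Chen and Price (2019) concern one linear model. Castro, Willett, and Nowak (2005) and Bull (2013) showed that sequential sampling improves the convergence rate for particular nonparametric classes. In classification, adaptation has been obtained by dividing the budget among nested classes (Hanneke, 2011; Locatelli, Carpentier, & Kpotufe, 2017). Zhu, Katz-Samuels, and Nowak (2022) adapt to nested linear models in best-arm identification, up to logarithmic factors. In regression, dividing the budget among geometrically spaced error levels yields the error attainable with about $m/\log m$ examples. We know of no better guarantee for general classes.

In this paper, we remove this loss for all *star-shaped* classes. These include every convex class, as well as sparse models, piecewise smooth functions, and neural networks with bounded weights and a linear output layer. The benchmark is the best sequential, nonlinear learner that knows the class. We also find the worst-case cost for classes with no structure at all.

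Section 2 formulates the problem, and Section 3 states what is required of a solution. Section 4 gives two basic sampling operations. Section 5 combines them into the level-search method and states the main theorem. Section 6 gives the lower bounds. The proofs are in the appendices.

## 2 Formulation of the active learning problem

Let $\rho$ be a known probability measure on a domain $\mathcal D$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. The target $f$ belongs to the set $\mathcal B$ of measurable functions from $\mathcal D$ to $[-B,B]$, where $B$ is known.

A *learner with budget $m$* chooses at most $m$ points one by one and observes

$$y_j=f(x_j)+n_j. \tag{1}$$

Each $x_j$ may depend on earlier examples and on private randomness, and points may be repeated. The noises $n_j$ are independent $N(0,1)$ variables. Any other known noise variance reduces to this case by scaling.

The learner returns a function $\hat f$, and its generalization error is

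$$J_G(f)=E\|\hat f-f\|^2. \tag{2}$$

All procedures are understood to be measurable. Clipping does not increase the error, so we may assume $\hat f\in\mathcal B$.

A *class* is any subset $F$ of $\mathcal B$. Its *active minimax error* is

$$R_m(F)=\inf\ \sup_{f\in F}J_G(f), \tag{3}$$

where the infimum is over all learners with budget $m$, and $R_m(\emptyset)=0$.

**Definition 1 (Star-shaped class)** *A class $F$ is star-shaped about $f_0\in F$ if $f_0+t(f-f_0)\in F$ for all $f\in F$ and $t\in[0,1]$.*

Throughout, $m\ge2$ and

$$\delta_m=\frac{\log m}{m}.$$

The letter $C$ denotes constants that depend only on $B$ and are bounded by a polynomial in $B$.

## 3 Learning with an unknown model

### 3.1 Requirements

In the learning process of Sugiyama and Ogawa (2000), examples are added until an evaluation finds the result satisfactory. When the model is unknown, this process calls for three properties.

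(a) The error is comparable to $R_m(F)$ for every candidate class $F$ that contains the target.

(b) Property (a) holds at every $m$, without the final sample size being known.

(c) The evaluation is valid even if no candidate contains the target.

Passive learning cannot in general provide an accurate evaluation of this kind. There, a confidence ball that is valid without smoothness assumptions has squared radius of order at least $m^{-1/2}$ (Li, 1989; see also Robins & van der Vaart, 2006).

### 3.2 Error profiles

Requirement (a) assigns a desired error to each target, so we study such assignments directly.

**Definition 2 (Feasible profile)** *A profile is a function $r:\mathcal B\to[0,\infty]$. Its level sets are $F_\lambda=\{f: r(f)\le\lambda\}$. It is $n$-feasible if*

$$R_n(F_\lambda)\le\lambda\quad\text{for all }\lambda>0. \tag{4}$$

If some learner with budget $n$ satisfies $J_G(f)\le r(f)$ for all $f$, then $r$ is $n$-feasible. Eq.(4) appears much weaker, because each level may use its own learner, which may spend the whole budget in its own way. The question is whether one learner can serve all the levels.

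## 4 Basic sampling operations

### 4.1 Running a learner on a fraction of its budget

An arbitrary sequential learner cannot simply be stopped early. Instead, we shrink the target. The responses then depend so weakly on $f$ that most of them can be generated without sampling. The construction rests on the following known result.

**Proposition 1** *(Huber, 2016) Let $c>1$ and $\eta\in(0,1)$ be known. From independent coins with unknown success probability $p\le(1-\eta)/c$, one can generate a coin with success probability exactly $cp$, using at most $9.5c/\eta$ flips on average.*

**Lemma 1** *Let $t\in(0,1]$. From independent $N(a,1)$ observations with unknown $|a|\le2B$, one can generate an exact $N(ta,1)$ variable using at most $c_1t$ observations on average. Here $c_1$ is an absolute constant times $1+B$.*

**Lemma 2 (Thinning)** *Let $F$ be star-shaped, $\lambda>0$, $R_n(F)\le\lambda$, and $t\in(0,1]$. There is a learner that uses at most $c_1tn$ examples on average and has $J_G(f)\le2\lambda/t^2$ for all $f\in F$.*

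The proof of Lemma 1 also uses a Poisson rejection step of the kind used by Beskos and Roberts (2005) for diffusions.

### 4.2 Evaluating a learning result

By repeating sample points, an active learner can test the accuracy of a given function without any model. Put $c_2=1440(49+4B^2)$.

**Lemma 3 (Evaluation)** *Let $g\in\mathcal B$ and $0<\tau\le1/40$, and let $s$ be an odd positive integer. There is a test with budget $s\tau^{-1}\log_2(1/\tau)$ that has the following properties for every $f\in\mathcal B$.*

*(a) If $\|g-f\|^2\le\tau$, it rejects with probability at most $(2/e)^s$.*

*(b) If $\|g-f\|^2\ge uc_2\tau$ with $u\ge1$, it accepts with probability at most $(2e^{-u})^s$.*

The test examines many points briefly and a few points at length. This allocation is Levin's work investment strategy (Levin, 1987; Goldreich, 2017). We combine it with early stopping, as in the search for a biased coin (Jamieson, Haas, & Recht, 2016).

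## 5 Level-search active learning

Let $r$ be an $n$-feasible profile whose nonempty level sets are star-shaped. Let $m\le n$ and $\kappa=n/m$. The method in Fig.1 maintains an interval $[\ell,U]$ of error levels and narrows it on the logarithmic scale. The constant $A_*$ is fixed in Appendix C.

> Set $\ell\leftarrow\delta_m$, $U\leftarrow B^2$, and $\hat f\leftarrow0$.
>
> While $A:=(U/\ell)^{1/10}\ge A_*$, carry out the following round.
>
> 1. Put $\lambda=A\ell/\kappa^2$ and $t=1/(\kappa A^3)$.
> 2. Obtain 11 candidates from independent runs of Lemma 2 on $F_\lambda$. A run that would exceed $c_1m/A^2$ examples is aborted and returns $0$. If $F_\lambda$ is empty, all candidates are $0$.
> 3. Test each candidate by Lemma 3, with $\tau=A^8\ell$ and the least odd $s$ such that $(2/e)^s\le A^{-11}$.
> 4. If some candidate is accepted, make the first such candidate $\hat f$ and set $U\leftarrow U/A$. Otherwise set $\ell\leftarrow A\ell$.
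>
> Return $\hat f$ and $U$.

Figure 1: The level-search method.

While the interval is wide, a crude result is enough to narrow it, and thinning makes crude results cheap. The last rounds therefore dominate the cost. Searching with tests of increasing precision is a familiar device in approximation algorithms (Hassin, 1992; Ergun, Sinha, & Zhang, 2002). Lemmas 2 and 3 make it available for active learning.

**Theorem 1** *Let $n\ge m$, and let $r$ be an $n$-feasible profile whose nonempty level sets are star-shaped. The level-search method has budget $m$, and for every $f\in\mathcal B$,*

$$J_G(f)+EU\le C\left(\frac{n^2}{m^2}\,r(f)+\delta_m\right), \tag{5}$$

$$P\left(\|\hat f-f\|^2>uU\right)\le e^{-u}\quad\text{for all }u\ge1. \tag{6}$$

With $n=m$, Theorem 1 says that the necessary condition (4) is also sufficient, up to $C$ and $\delta_m$. Eq.(6) holds even when $r(f)=\infty$. All three requirements of Section 3.1 can now be met.

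**Corollary 1** *Let $F_1\subset\cdots\subset F_J$ be star-shaped classes. There is one infinite sequential sampling procedure whose output $(\hat f,U)$ after any number $m\ge2$ of examples satisfies Eq.(6) for all $f\in\mathcal B$, and*

$$J_G(f)+EU\le C\bigl(R_m(F_j)+\delta_m\bigr)\quad\text{for all }j\text{ and all }f\in F_j. \tag{7}$$

For example, let $F_j=H_j\cap\mathcal B$ for nested linear models $H_j$. Then $R_m(F_j)$ is at most the worst-case error of least squares at the globally optimal $m$ points for $H_j$. Hence one incremental learner competes with the globally optimal designs of all these models and all sample sizes.

Nesting is not needed for Theorem 1. Let $\mathcal F$ be any family of classes, finite or infinite, and put $R_m^+(F)=R_m(F)+\delta_m$. Define

$$p(\mathcal F)=\inf\ \sup_{F\in\mathcal F}\ \sup_{f\in F}\frac{J_G(f)}{R_m^+(F)},\qquad p_0(\mathcal F)=\sup_{\lambda>0}\frac1\lambda\,R_m\Bigl(\bigcup_{F\in\mathcal F:\ R_m^+(F)\le\lambda}F\Bigr),$$

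where the infimum is over learners with budget $m$. The first quantity is the cost of not knowing the class. The second involves only ordinary minimax errors.

**Corollary 2** *If every class in $\mathcal F$ is star-shaped about $0$, then*

$$p_0(\mathcal F)\le p(\mathcal F)\le C\max\{1,p_0(\mathcal F)\}. \tag{8}$$

Thus model selection is expensive only when classes that are individually easy have a difficult union.

For arbitrary classes, thinning is unavailable, but the search still works.

**Theorem 2** *Let $r$ be any $m$-feasible profile and $k$ a positive integer. There is a learner with budget $(11k+1)m$ that satisfies, for every $f\in\mathcal B$, Eq.(6) and*

$$J_G(f)+EU\le C\,m^{0.9^k}\bigl(r(f)+\delta_m\bigr). \tag{9}$$

In particular, $O(m\log\log m)$ examples suffice to attain the bound (7) for any finite nested family and any given large $m$.

## 6 Optimality of the method

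In this section, $B=1$, and the domain and $\rho$ may depend on $m$. The first result shows that the doubly exponential dependence on $k$ in Theorem 2 is correct.

**Theorem 3** *Let $m$ be sufficiently large, and let $k$ be a positive integer with $2^{400k+4}\le\log_2m$. There are nested classes $F_1\subset\cdots\subset F_J$ on a finite domain such that every learner with budget $km$ satisfies, for some $j$,*

$$\sup_{f\in F_j}J_G(f)\ge\frac1{32}\,m^{2^{-400k-4}}\bigl(R_m(F_j)+\delta_m\bigr). \tag{10}$$

So any constant multiple of the budget leaves a polynomial loss, and a bounded loss needs order $m\log\log m$ examples. Star-shapedness therefore cannot be dropped from Theorem 1. The additive term cannot be reduced either.

**Theorem 4** *For every $M\ge1$ there is $c>0$ such that the following holds for all sufficiently large $m$. There are nested classes $F_1\subset\cdots\subset F_J$, star-shaped about $0$, such that every learner with budget $m$ satisfies, for some $j$,*

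$$\sup_{f\in F_j}J_G(f)>MR_m(F_j)+c\,\delta_m. \tag{11}$$

Finally, the sample points must react to the responses, even for linear models.

**Theorem 5** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$. There are nested finite-dimensional linear spaces $H_j$ such that, with $F_j=H_j\cap\mathcal B$, every learner that chooses its $m$ points before seeing any response satisfies, for some $j$,*

$$\sup_{f\in F_j}J_G(f)\ge c\,(\log m)\bigl(R_m(F_j)+\delta_m\bigr). \tag{12}$$

*The points may be random and the estimator is arbitrary.*

## 7 Conclusion

We have determined the cost of combining active learning with model selection. For nested star-shaped classes, it is a constant factor and an additive term of optimal order, and the learner can certify its own error. For arbitrary nested classes, it is a factor of order $\log\log m$ in the sample size. For designs fixed in advance, a loss of order $\log m$ can occur already in linear models.

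The method is a reduction. It calls a nearly minimax learner for each level set and does not construct those learners. Its constants are large, and it assumes independent Gaussian noise of known variance. The correlated noise allowed by Sugiyama and Ogawa (2000) remains to be treated.

# Appendix

## A Proofs of Lemmas 1 and 2

We first construct a bounded statistic whose mean is proportional to $a$. Put $b=1+2B$. One observation $y\sim N(a,1)$ yields a coin with either of the success probabilities

$$q_\pm=E\exp\left(-\frac{(y\mp b)^2}{2b^2}\right)=\frac{b}{\sqrt{b^2+1}}\exp\left(-\frac{(a\mp b)^2}{2(b^2+1)}\right).$$

These satisfy $q_\pm\ge2^{-1/2}e^{-2}>1/11$ and $\log q_+-\log q_-=2ab/(b^2+1)$. Since $\frac{12}{11}(1-q_\pm)\le\frac{120}{121}$, Proposition 1 gives coins with success probability $\frac{12}{11}(1-q_\pm)$ at bounded expected cost.

Draw $K$ with $P(K=j)=(11/12)^j/(j\log12)$ for $j\ge1$, and let $\xi_\pm$ be the product of $K$ such coins. Then $EK<\infty$ and

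$$E\xi_\pm=\frac1{\log12}\sum_{j\ge1}\frac{(1-q_\pm)^j}{j}=-\frac{\log q_\pm}{\log12}.$$

Hence $W=\xi_--\xi_+$ satisfies

$$|W|\le1,\qquad EW=\frac a\Lambda,\qquad\text{where }\Lambda=\frac{(b^2+1)\log12}{2b}.$$

The expected cost of $W$ is bounded by an absolute constant.

If $t\Lambda>1$, return $ty+\sqrt{1-t^2}\,\zeta$ with an independent $\zeta\sim N(0,1)$. This costs one observation, which is less than $t\Lambda$.

Suppose that $t\Lambda\le1$, and let $\varphi$ be the standard normal density. Repeat the following trial until it accepts.

1. Draw $z$ from the density $\varphi(z)e^{t\Lambda|z|}/Z$, where $Z$ is the normalizing constant.
2. Flip a Poisson number of coins, with mean $2t\Lambda|z|$. Each uses a fresh copy of $W$ and shows heads with conditional probability $(1-\operatorname{sgn}(z)W)/2$.
3. Accept $z$ if no head appears.

Given $z$, the acceptance probability is $\exp(-t\Lambda|z|+taz)$. The accepted value thus has density proportional to $\varphi(z)e^{taz}$, so it is $N(ta,1)$. A trial accepts with probability $e^{t^2a^2/2}/Z\ge1/Z$. By Wald's identity, the expected number of copies of $W$ is at most

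$$2t\Lambda\int|z|e^{|z|}\varphi(z)\,dz.$$

Each copy uses fresh observations, so the expected cost is at most an absolute constant times $t\Lambda$. This proves Lemma 1.

For Lemma 2, let $F$ be star-shaped about $f_0$, and take a learner with budget $n$ and error at most $2\lambda$ on $F$. When it queries $x$, apply Lemma 1 to the responses at $x$ minus $f_0(x)$, and add $f_0(x)$ to the result. The learner then receives exactly the law of responses from $f_t=f_0+t(f-f_0)$, which lies in $F$ when $f$ does.

If it returns $g$, output $f_0+(g-f_0)/t$, clipped to $[-B,B]$. The error is at most $E\|g-f_t\|^2/t^2\le2\lambda/t^2$, and the expected cost is at most $c_1tn$. ■

## B Proof of Lemma 3

Put $d=f-g$, and let $L\ge0$ be the largest integer with $2^L\tau\le1/40$.

For each $l=0,\dots,L$, make $2^{L-l}$ independent *probes*. A probe draws $x\sim\rho$ and a uniform sign, and samples $x$ in batches of size $2^l$. Multiplying the batch mean of $y-g(x)$ by the sign and by $2^{l/2}$ gives conditionally independent variables

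$$z_1,z_2,\ldots\sim N(a,1),\qquad a=\pm2^{l/2}d(x).$$

The probe ends quietly at the first $j$ with $z_1+\cdots+z_j\le5j$. If this has not happened after $L-l+1$ batches, it ends with an *alarm*.

The basic test rejects if there is an alarm, or if the total number of examples would exceed

$$40\cdot2^L(L+1)\le\tau^{-1}\log_2(1/\tau).$$

Otherwise it accepts. In the analysis, we let all probes run to completion.

Suppose that $\|d\|^2\le\tau$. Call a probe *light* if $|a|\le1$. The expected number of other probes is

$$\sum_l2^{L-l}\rho(d^2>2^{-l})\le2^{L+1}\|d\|^2\le\frac1{20}.$$

A light probe survives $j$ batches with probability at most $e^{-8j}$. The expected number of light alarms is therefore at most $\sum_{i\ge0}2^ie^{-8(i+1)}<10^{-3}$. A light probe also uses at most two batches on average, so the light probes together cost at most $2\cdot2^L(L+1)$ on average. They exceed the limit with probability at most $1/20$. The rejection probability is thus at most $0.101<e^{-2}$.

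Suppose that $\|d\|^2\ge uc_2\tau$. A probe with $a\ge7$ ends quietly with probability at most $\sum_{j\ge1}e^{-2j}<1/2$. Allowing for the random sign, a probe at a point with $d(x)^2\ge49\cdot2^{-l}$ gives an alarm with probability at least $1/4$.

For every $v\ge0$,

$$\sum_{0\le l\le L:\ 2^{-l}\le v}2^{-l}\ge\tfrac12\min\{v,1\}-2^{-L}.$$

Take $v=d(x)^2/49$. Then $\min\{v,1\}\ge d(x)^2/(49+4B^2)$, because $|d|\le2B$. Since $2^L>1/(80\tau)$, the sum of the alarm probabilities is at least

$$\frac14\left(\frac{2^L\|d\|^2}{2(49+4B^2)}-1\right)\ge\frac{9u-1}4\ge2u.$$

By independence, the basic test accepts with probability at most $e^{-2u}$.

Finally, take the majority of $s$ independent basic tests. If each errs with probability at most $p$, the majority errs with probability at most $2^sp^{s/2}$. This gives (a) and (b). ■

## C Proofs of Theorems 1 and 2 and the corollaries

Take $A_*$ to be a sufficiently large absolute constant times $1+B^2$. In particular, let $A_*\ge\max\{c_2,\,2(3^{11}+1)\}$. Write $\ell_i,U_i,A_i$ for the values at the start of round $i$, and $\ell,U$ for the final values.

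Either update divides $U_i/\ell_i=A_i^{10}$ by $A_i$. Hence the $A_i$ are deterministic and $A_{i+1}=A_i^{0.9}\le A_i/2$. Summing over the executed rounds,

$$\sum_iA_i^{-1}\le2/A_*. \tag{13}$$

The intervals $[\ell_i,U_i]$ are nested. The threshold $\tau_i=U_i/A_i^2$ satisfies $\tau_i\le B^2/A_*^2\le1/40$ and $c_2\tau_i\le U_i/A_i$.

**Budget.** The runs in round $i$ cost at most $11c_1m/A_i^2$. Since $\tau_i\ge A_i^8\delta_m\ge1/m$ and $s=O(\log A_i)$, the tests cost $O(mA_i^{-8}\log A_i)$. By the choice of $A_*$, the whole round costs at most $m/A_i$. By Eq.(13), the total is at most $m$.

**The final interval.** If $r(f)=\infty$, Eq.(5) is trivial. Otherwise put $r_*=\max\{\kappa^2r(f),\delta_m\}$. If $\ell>r_*$, there is a round $i$ in which $\ell_i\le r_*<A_i\ell_i$ and no candidate is accepted.

Condition on the history before a round with $\ell_i\le r_*<A_i\ell_i$. Then $f\in F_\lambda$. By Lemma 2, an unaborted run would have expected cost at most $c_1m/A_i^3$ and expected error at most $2\lambda/t^2=2A_i^7\ell_i$. By Markov's inequality, it is aborted or has error above $\tau_i$ with probability at most $3/A_i$.

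By Lemma 3(a), the probability that no candidate is accepted is at most $(3^{11}+1)A_i^{-11}$. Even then, $\ell\le U_i\le A_i^{10}r_*$. Therefore

$$E\ell\le r_*\Bigl(1+(3^{11}+1)\sum_iA_i^{-1}\Bigr)\le2r_*. \tag{14}$$

The stopping condition gives $EU\le2A_*^{10}r_*$.

**The error.** By Lemma 3(b), a candidate in round $i$ whose squared error is at least $uU_i/A_i$, with $u\ge1$, is accepted with conditional probability at most

$$(2e^{-u})^s\le e^{1-u}A_i^{-11}. \tag{15}$$

If no candidate is ever accepted, then $\hat f=0$ and $\|\hat f-f\|^2\le B^2=U$. Otherwise, $\hat f$ was accepted in some round $i$ and $U=U_i/A_i$. The union bound gives

$$P\left(\|\hat f-f\|^2>uU\right)\le11e^{1-u}\sum_iA_i^{-11}\le e^{-u}.$$

This is Eq.(6), and no assumption on $r(f)$ was used.

Likewise, $\|\hat f-f\|^2$ is at most $U$ plus the sum, over all rounds $i$, of the squared errors of those accepted candidates whose squared error exceeds $U_i/A_i$. Since $ue^{1-u}\le1$, Eq.(15) bounds the conditional expected contribution of one candidate by $U_iA_i^{-12}=\ell_iA_i^{-2}$. As $\ell_i\le\ell$,

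$$J_G(f)\le EU+11\,E\ell\sum_iA_i^{-2}\le EU+r_*. \tag{16}$$

This proves Theorem 1.

For Theorem 2, put $\kappa=1$. In Step 2, run a learner with budget $m$ and error at most $2\lambda$ on $F_\lambda$, without thinning or abortion. Stop after at most $k$ rounds. The runs cost at most $11km$ and the tests at most $m$. Eqs.(6), (14), and (16) follow as before, and

$$U/\ell\le\max\left\{A_*^{10},\,(B^2/\delta_m)^{0.9^k}\right\}\le Cm^{0.9^k}.$$

This gives Eq.(9).

For Corollary 1, put $r_n(f)=\min\{R_n(F_j):f\in F_j\}$, with $\min\emptyset=\infty$. A nonempty level set of $r_n$ at level $\lambda$ is the largest $F_j$ with $R_n(F_j)\le\lambda$. So Theorem 1 applies to $r_n$.

Run the method afresh with budgets $m'=2,4,8,\dots$, each time with $n=4m'$, padding each run to its full budget. Report the result of the last completed run. At time $m$, that run has $m/4<m'\le m$. Hence $R_{4m'}(F_j)\le R_m(F_j)$ and $\delta_{m'}\le4\delta_m$, which gives Eq.(7).

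For Corollary 2, a learner with ratio $p'$ has error at most $p'\lambda$ on the union at level $\lambda$. This gives the first inequality.

For the second, put $\bar p=\max\{1,p_0(\mathcal F)\}$ and $r(f)=2\bar p\inf\{R_m^+(F):f\in F\in\mathcal F\}$. The nonempty level sets of $r$ are star-shaped about $0$. The level set at $\lambda$ lies in the union at level $\lambda/\bar p$, so $r$ is $m$-feasible. Apply Theorem 1 with $n=m$. ■

## D A coding lemma

Theorems 3 and 4 use a code that can be decoded from a noisy reading of all its coordinates, although a small part of it reveals nothing. Such codes are known (Ozarow & Wyner, 1984; Decatur, Goldreich, & Ron, 1999). We include the standard proof.

**Lemma 4** *For large $N$ and $K=\lfloor N/4\rfloor$, there is a randomized encoding of $K$-bit messages into $\{\pm1\}^N$ with the following properties.*

*(a) For every message, any set of at most $N/40$ coordinates is uniformly distributed.*

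*(b) If the coordinates of any encoding are flipped independently with probabilities at most $1/160$, the message can be recovered except with probability $e^{-N/12800}$.*

*Proof.* Choose $G_0,G_1\in\mathbb F_2^{N\times K}$ uniformly. Encode $w$ as $G_1w+G_0\omega$ with uniform $\omega$, and write bits as signs.

At most $2^{0.17N}$ vectors have weight at most $N/40$. Some nonzero such vector annihilates $G_0$ with probability at most $2^{0.17N-K}$. Some nonzero pair $(w,\omega)$ is mapped to such a vector with probability at most $2^{2K+0.17N-N}$. Fix matrices for which neither event occurs.

Any $\lfloor N/40\rfloor$ rows of $G_0$ are then linearly independent, which gives (a). The minimum distance exceeds $N/40$, so up to $N/80$ flips can be corrected. Hoeffding's inequality gives (b). ■

A *register* is a set of $N$ points of $\rho$-mass zero. It is *opened* when the number of queries made in it first exceeds $N/40$.

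In the priors below, the registers are independent given the target outside them. The density of a transcript, that is, of the sequence of queries and responses, then has one factor for each register. By Lemma 4(a), the factor of an unopened register is the same whether the register holds uniform signs or a random encoding of any message. We call this the *hiding property*.

## E Proof of Theorem 3

Put

$$J=2^{400k+2},\quad\Gamma=m^{1/(4J)}\ge2,\quad N=\lfloor m/9\rfloor,\quad b=\lfloor K/J\rfloor.$$

The domain consists of $J$ registers and $J$ blocks. Each block has $b$ points of mass $1/(Jb)$. Put $a_j^2=m^{-1/2}\Gamma^j\le m^{-1/4}$ and $\varepsilon_j=a_j^2/J$.

A function belongs to $F_j$ if, for some $\theta_1,\dots,\theta_J\in\{\pm1\}^b$, the following conditions hold.

- It equals $a_i\theta_i$ on block $i$, for every $i$.
- For $i\ge j$, register $i$ holds an encoding of $(\theta_i,\dots,\theta_J)$, padded to $K$ bits.
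- The other registers hold arbitrary signs.

These classes increase with $j$.

**The class is known.** Sample each point of register $j$ nine times and take the sign of the mean. Each sign is wrong with probability $P(N(0,1)>3)<1/160$. Decode, return the decoded values on the blocks $i\ge j$, and return zero elsewhere. Since $\varepsilon_j/\Gamma\ge m^{-1/2}/J$ and $J\le\log_2m$, we have, for large $m$,

$$R_m(F_j)+\delta_m\le\sum_{i<j}\varepsilon_i+4e^{-N/12800}+\delta_m\le\frac{4\varepsilon_j}{\Gamma}. \tag{17}$$

**The class is unknown.** Let $P_j$ be the experiment in which $\theta$ is uniform, the registers $i\ge j$ hold independent random encodings, and the others hold uniform signs. A learner with budget $km$ opens at most $q=400k$ registers. We claim that

$$\sum_jP_j(\text{register }j\text{ is opened})<2^q. \tag{18}$$

Condition on $\theta$. For $0\le h<q$ and $\beta\in\{0,1\}^h$, define an experiment $Q_\beta$ as follows. Queries in the blocks are answered as usual. A query in a register is answered from its conditional law given the earlier responses in that register. This law is computed from the random encoding if the register has been opened, was the $l$-th to be opened, and has $\beta_l=1$. Otherwise it is computed from uniform signs. The experiment stops when an $(h+1)$-th register is opened.

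Consider the transcripts up to this time in which the $(h+1)$-th opened register is $j$, and in which the $l$-th has index at least $j$ exactly when $\beta_l=1$. By the hiding property, $P_j$ and $Q_\beta$ have the same density on them. For fixed $\beta$, these events are disjoint as $j$ varies, so their probabilities sum to at most one. There are $2^q-1$ choices of $(h,\beta)$, which proves Eq.(18).

Since $J=4\cdot2^q$, we can fix $j$ such that register $j$ is opened with $P_j$-probability at most $1/4$. Let $\hat\theta_j$ be the signs of $\hat f$ on block $j$. Let $S$ be the event that $\hat\theta_j$ differs from $\theta_j$ in at most $b/4$ places.

Let $P_j'$ be $P_j$ with register $j$ replaced by uniform signs. The hiding property gives $P_j(S)\le1/4+P_j'(S)$.

Under $P_j'$, the vector $\theta_j$ affects only block $j$. Comparing with the target that vanishes there, the chain rule for relative entropy bounds the mutual information between $\theta_j$ and the transcript by $kma_j^2/2$. A Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}$ of the cube. Fano's inequality therefore gives

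$$P_j'(S)\le\frac{km^{3/4}/2+\log2}{b/8}\le\frac14$$

for large $m$, since $b$ has order at least $m/\log m$ and $k\le\log_2\log_2m$.

Outside $S$, the squared error is at least $\varepsilon_j/4$. Thus $\sup_{F_j}J_G\ge\varepsilon_j/8$, and Eq.(17) gives Eq.(10). ■

## F Proof of Theorem 4

The domain consists of registers and a *bulk* of $m$ points, each of mass $1/m$. Put

$$\mathcal A=\{2^{-i}: i\in\mathbb N,\ m^{-1/2}\le4^{-i}\le m^{-1/4}\},\qquad c_0=10^{-4}.$$

For large $m$, $|\mathcal A|\ge(\log m)/8$. We first show that a signal of squared norm $c_0\delta_m$ cannot be detected if its amplitude is unknown.

**Lemma 5** *Let $m$ be large and $0<\varepsilon\le c_0\delta_m$. Fix a learner with budget $m$ and a prior on the registers that is independent of the bulk. Under $P_0$, let the bulk be zero. Under $P_a$, let its values be independently $a$ with probability $\pi=\varepsilon/a^2$ and zero otherwise. For some $a\in\mathcal A$, the transcripts under $P_0$ and $P_a$ are within total variation distance $1/8$.*

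*Proof.* For a bulk point $x$, let $m_x$ be the number of queries and $S_x$ the running sum of the responses. Let $S_x^*\ge0$ be the maximum of $S_x$ over time. Let $D_a$ be the number of points with $S_x^*>1/a$. Summing a geometric series and applying Doob's inequality,

$$\sum_{a\in\mathcal A}a^{-2}E_0D_a\le\frac43\sum_xE_0(S_x^*)^2\le\frac{16}3\sum_xE_0m_x\le6m.$$

Hence some $a\in\mathcal A$ has $\pi E_0D_a\le6m\varepsilon/|\mathcal A|\le48c_0$. Fix it, and note that $\pi\le1/2$ for large $m$.

The likelihood ratio of the transcript is

$$Z=\prod_x(1-\pi+\pi Z_x),\qquad Z_x=\exp(aS_x-a^2m_x/2).$$

Let $\tilde Z$ be the same product with each $Z_x$ frozen when $S_x$ first exceeds $1/a$. An unfrozen point has $Z_x\le e$. A response $y$ at such a point multiplies $\tilde Z$ by $1+w(e^{ay-a^2/2}-1)$, where

$$w=\frac{\pi Z_x}{1-\pi+\pi Z_x}\le6\pi.$$

Under $P_0$, this multiplier has conditional mean one and conditional second moment at most $1+72\pi^2a^2$. Since $m\pi^2a^2\le m^{-1/2}\log^2m$, it follows that $E_0|\tilde Z-1|=o(1)$, uniformly in the learner and in $\varepsilon$.

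With $P_0$-probability $1-o(1)$, all bulk responses are at most $1/a$, so all frozen values are at most $e^2$. On this event, $Z\ge\tilde Z(1+2e^2\pi)^{-D_a}$. The total variation distance is therefore

$$E_0(1-Z)_+\le o(1)+2e^2\pi E_0D_a\le o(1)+96e^2c_0<\frac18.\qquad■$$

**The classes.** Fix an integer $\Gamma\ge1000M$, and put

$$J=3520\Gamma,\quad N=\left\lfloor\frac m{10\Gamma}\right\rfloor,\quad\varepsilon_j=c_0\Gamma^{j-J}\delta_m,\quad c=c_0\Gamma^{-J}.$$

There are $J$ registers. Let $\Theta_j$ consist of the bulk functions $\theta=a\mathbf 1_T$, with $a\in\mathcal A$ and $T$ a subset of the bulk, such that $\varepsilon_j/2\le\|\theta\|^2\le2\varepsilon_j$. Each has $|T|=O(\sqrt m\log m)$. For large $m$, all these functions and the zero function can therefore be labeled by distinct $K$-bit messages.

Let $G_j$ consist of the functions whose bulk is some $\theta\in\Theta_j\cup\{0\}$, whose register $j$ encodes $\theta$, and whose other registers encode $0$. Put

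$$F_j=\{tg:0\le t\le1,\ g\in G_1\cup\cdots\cup G_j\}.$$

These classes are nested and star-shaped about $0$.

**The class is known.** Sample each point of register $j$ exactly $9\Gamma$ times, take signs, and decode. Let $\hat\theta$ be the decoded function if it lies in $\Theta_j$, and $0$ otherwise. Spend the remaining examples, of which there are at least $m/10$, on one register point. The absolute value of their mean, truncated at one, gives $\hat t$ with $E(\hat t-t)^2\le10/m$. Return $\hat t\hat\theta$.

If $t<\Gamma^{-1/2}$, the error is at most

$$4\varepsilon_j(E\hat t^2+t^2)\le12\varepsilon_j/\Gamma+80\varepsilon_j/m.$$

If $t\ge\Gamma^{-1/2}$, a decoding failure contributes at most $8\varepsilon_je^{-N/12800}$. Correct decoding leaves error at most $20\varepsilon_j/m$ when $g\in G_j$, and at most $2\varepsilon_j/\Gamma$ when $g\in G_i$ with $i<j$. Hence $R_m(F_j)\le13\varepsilon_j/\Gamma$ for large $m$.

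**The class is unknown.** Suppose that a learner violates Eq.(11) for every $j$. Since $c\delta_m\le\varepsilon_j/\Gamma$,

$$\sup_{f\in F_j}J_G(f)\le14M\varepsilon_j/\Gamma\le\varepsilon_j/64\quad\text{for all }j. \tag{19}$$

Under $P_0$, let the bulk be zero and let the registers be independent random encodings of $0$. These targets lie in every $F_j$. At most $40m/N\le440\Gamma$ registers are opened, so some register $j$ is opened with probability at most $1/8$.

Let $S$ be the event that this register is unopened and $\|\hat f\|^2<\varepsilon_j/8$. Eq.(19) and Markov's inequality give $P_0(S)\ge3/4$. Lemma 5 with $\varepsilon=\varepsilon_j$ gives an $a$ such that $P_a(S)\ge5/8$.

Under $P_a$, the number of nonzero bulk values is binomial, and its mean $m\pi$ tends to infinity. So the bulk $\theta$ lies in $\Theta_j$ with probability tending to one, and $P_a(S,\ \theta\in\Theta_j)\ge1/2$ for large $m$.

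For $\theta\in\Theta_j$, replace register $j$ by a random encoding of $\theta$. The resulting target lies in $F_j$, and the hiding property leaves the conditional probability of $S$ unchanged. On $S$,

$$\|\hat f-\theta\|\ge\sqrt{\varepsilon_j/2}-\sqrt{\varepsilon_j/8}=\sqrt{\varepsilon_j/8}.$$

Thus $\sup_{F_j}J_G\ge\varepsilon_j/16$, which contradicts Eq.(19). ■

## G Proof of Theorem 5

Put $J=\lfloor(\log_2m)/8\rfloor$. The domain consists of $J$ blocks of mass $1/J$. Block $j$ has $b_j=4^{J+j}\le\sqrt m$ points of equal mass. Let $H_j$ be the space of functions that vanish outside the first $j$ blocks.

If $j$ is known, sample each point of block $i\le j$ exactly $\lfloor2^{i-j-1}m/b_i\rfloor$ times and return the sample means. This uses at most $m$ examples. The quantity inside the floor is at least one, so rounding loses at most a factor of two. Therefore

$$R_m(F_j)\le\sum_{i\le j}\frac{2^{j-i+2}b_i}{Jm}\le\frac{8b_j}{Jm}.$$

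For large $m$, we also have $\delta_m\le b_j/(Jm)$, since $b_j\ge m^{1/4}$.

If the points are chosen before any response is seen, some block $j$ receives at most $m/J$ examples on average. Give its points independent uniform values $\pm a$, where $a^2=Jb_j/m\le1$, and let the target vanish elsewhere. This target lies in $F_j$.

A uniformly chosen point of the block receives at most $1/a^2$ examples on average. It therefore receives at most $2/a^2$ with probability at least $1/2$. In that case, any estimator gets its sign wrong with probability at least $c'=P(N(0,1)>\sqrt2)$, and a wrong sign costs at least $a^2$. Hence

$$\sup_{f\in F_j}J_G(f)\ge\frac{c'a^2}{2J}=\frac{c'b_j}{2m}\ge\frac{c'J}{18}\bigl(R_m(F_j)+\delta_m\bigr).\qquad■$$
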